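\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Jc}{J_{\mathrm{con}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}

\title{Gradient Dominance for Dynamic Consensus up to the Gain Margin:\\ Sharp Bounds on Spectral Spread and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives sharp conditions on the Laplacian spectrum under which the linear quadratic consensus cost is gradient dominated. Existing guarantees confine every nonzero eigenvalue to an interval that shrinks polynomially with the optimal cost $J$. It is shown here that, near the optimum, the extreme eigenvalues need only lie inside the gain margin of a Riccati controller, and that the cost restricts only the \emph{variance} of the spectrum. For agents of bounded dimension and norm, this admits a relative spread of constant order and a relative standard deviation of order $J^{-1/2}$. Complex eigenvalues are allowed, and the variance can be bounded from the node degrees. Under these conditions, a federated policy gradient method converges linearly to the unique optimal consensus gain without an initial stabilizing policy. The dominance theorem covers sublevel sets of any height, at an explicit price in the conditions. Three constructions show that the gain margin constant is exact, and that the variance bound near the optimum and the trade-off between spread and height are optimal up to constant factors.
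\end{abstract}

\section{Introduction}

Identical linear agents reach dynamic consensus under a static protocol when one gain $K$ stabilizes all the matrices $A-\lambda_iBK$, where $\lambda_i$ ranges over the nonzero eigenvalues of the graph Laplacian. In discrete time, this is a gain margin problem. Unstable agents tolerate only a limited spread of the eigenvalues \cite{you}, and Riccati designs succeed when the spectrum lies in an explicit disc \cite{shaked,hengster}. These results concern feasibility. They do not say whether the best common gain can be found by local search.

For a single plant, the Linear Quadratic Regulator (LQR) cost is gradient dominated, so policy gradient converges from every stabilizing gain \cite{fazel}. Discount annealing supplies such a gain \cite{perdomo}. For an average over several plants, federated policy gradient converges up to a heterogeneity bias \cite{wang}. Fujinami et al.\ \cite{fujinami} removed the bias when the plants lie within a distance of order $J^{-11/2}$ of each other, where $J$ is the optimal cost. Extensions treat stochastic gradients \cite{nguyenle}, policies with memory \cite{fujinami2} and client drift \cite{lee}, again under small heterogeneity. Shakeri et al.\ \cite{shakeri} give a criterion that can be evaluated once the minimizer is known. They also exhibit numerically a spurious local minimum for two plants with opposite input matrices, a configuration that a Laplacian cannot produce.

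The closest work is that of Babazadeh \cite{babazadeh}, who cast dynamic consensus as federated minimization of the average modal cost $\Jc$. The objective and the architecture used below are taken from that paper. Its main result \cite[Theorem 3]{babazadeh} asserts gradient dominance on $\{\Jc\le M\Jc^*\}$ for real spectra. With the normalization $\lambda_{\min}(Q)=1$, $R=I$, its hypotheses require
\begin{equation}\label{eq:old}
\sqrt\gamma\,\|B\|(\lambda_N-\lambda_2)\le\frac{1}{c\,n_x\max_i\|P^i_K\|^2},
\qquad
\gamma\lambda_N\|B\|M^5(\Jc^*)^7\le\frac14 .
\end{equation}
Here $\gamma$ is the discount factor, $c>2$, and $P_K^i$ is the cost matrix of mode $i$. Like the heterogeneity bounds above, \eqref{eq:old} is violated by a single outlying mode, however large the network is.

The present paper separates the effect of the extreme eigenvalues from that of the bulk. Let $\delta$ and $\sigma$ be the largest and the root mean square relative deviation of the eigenvalues from a reference value. Let $J_\circ$ and $P_\circ$ be the optimal cost and the Riccati matrix of the reference mode $(A_\circ,B_\circ)$, and let $h=\|I+B_\circ^TP_\circ B_\circ\|$. The number $h$ is bounded in terms of the dimension and the norms of the data, even when $J_\circ$ is arbitrarily large. The contributions are the following.
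\begin{itemize}
\item[(i)] Gradient dominance is proved on $\{\Jc\le\Jc^*+\eta\}$ with a coefficient $O(1+\eta)$, for directed graphs with possibly complex spectra (Theorem \ref{thm:main}). For small $\eta$ it suffices that
\begin{equation}\label{eq:intro}
\delta\sqrt h\le\theta<1,\qquad \sigma^2hJ_\circ\le c(\theta).
\end{equation}
The theorem also leads to gradient dominance on $\{\Jc\le M\Jc^*\}$ under the first inequality of \eqref{eq:old} alone, once $c$ exceeds an absolute constant (Corollary \ref{cor:old}).
\item[(ii)] Under \eqref{eq:intro}, a federated algorithm started at $K=0$ converges linearly to the global optimum, and every gain broadcast to the clients achieves consensus (Theorem \ref{thm:alg}).
\item[(iii)] Matching obstructions are constructed (Theorem \ref{thm:sharp}). The constant $1$ in \eqref{eq:intro} cannot be increased. The spread must be $O(1/\eta)$ on high sublevel sets. Finally, on \emph{every} graph whose nonzero eigenvalues are real, close together and not all equal, some agent with $\sigma^2hJ_\circ\le22$ has a spurious local minimum arbitrarily close to the optimal value.
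\end{itemize}

\textit{Notation:} For matrices and operators, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For sequences of complex matrices, $\langle v,w\rangle=\sum_{k\ge0}\Tr(v_k^*w_k)$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_\Lambda=\|\Lambda^{1/2}v\|$, where matrices act termwise. A matrix is Schur if its spectral radius is less than one. The average over $i=2,\dots,N$ is written $\avg$.

\section{Problem Formulation}

Consider $N$ agents on a directed graph with adjacency entries $a_{ij}\in\{0,1\}$ and in-degree Laplacian $\mathcal L$,
\[
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad u_i(k)=-K\sum_ja_{ij}\big(x_i(k)-x_j(k)\big),
\]
where $K\in\mathbb R^{n_u\times n_x}$.

\begin{assumption}\label{as:1}
The graph contains a spanning tree, $(A,B)$ is stabilizable, and $B\ne0$.
\end{assumption}

This assumption is in force throughout. Zero is then a simple eigenvalue of $\mathcal L$, and the other eigenvalues $\lambda_2,\dots,\lambda_N\in\mathbb C$ have positive real parts. Triangularizing $\mathcal L$ shows that $x_i(k)-x_j(k)\to0$ whenever all $A-\lambda_iBK$ are Schur. For $\gamma\in(0,1]$ and $Q,R\succ0$, the objective of \cite{babazadeh} is
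\[
\Jc(K)=\avg J(K,\lambda_i),\qquad
J(K,\lambda)=\sum_{k\ge0}\gamma^k\big\|(Q+K^TRK)^{1/2}(A-\lambda BK)^k\big\|_F^2 .
\]
Write $\Jc^*=\inf\Jc$ and $\cS_\eta=\{K:\Jc(K)\le\Jc^*+\eta\}$. The cost is finite exactly on the open set where all $\sqrt\gamma(A-\lambda_iBK)$ are Schur, and it is smooth there. It is lower semicontinuous, being a supremum of polynomials, and it is at least $\Tr(K^TRK)$. Its sublevel sets at finite levels are therefore compact.

It is assumed from now on that $Q\succeq I$ and $R=I$. This is achieved by dividing $Q$ and $R$ by $\lambda_{\min}(Q)$ and then changing the input coordinates. A dominance coefficient $\mu$ for the normalized problem gives the coefficient $\mu/\lambda_{\min}(R)$ for the original one.

\section{Gradient Dominance via a Reference Mode}

\subsection{Reference mode and spectral parameters}

Fix any $\lambda_\circ>0$, which need not be an eigenvalue, and define
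\[
t_i=1-\frac{\lambda_\circ}{\lambda_i},\qquad \delta=\max_i|t_i|,\qquad \sigma^2=\avg|t_i|^2 .
\]
The numbers $\delta$ and $\sigma^2$ are called the spread and the variance of the spectrum. The reference mode is the pair $A_\circ=\sqrt\gamma A$, $B_\circ=\sqrt\gamma\lambda_\circ B$. Let $K_\circ$ be its optimal LQR gain and $P_\circ$ its Riccati matrix, and put
\[
J_\circ=\Tr P_\circ,\quad H=I+B_\circ^TP_\circ B_\circ,\quad h=\|H\|,\quad b=\|B_\circ\|,\quad \beta=\|B_\circ H^{-1/2}\| .
\]
Since $P_\circ\succeq I$,
\begin{equation}\label{eq:basic}
J_\circ\ge1,\qquad 0<\beta\le\min\{1,b\},\qquad b\le\beta\sqrt h,\qquad h\le1+b^2J_\circ .
\end{equation}

\begin{assumption}\label{as:2}
The numbers $\theta,\kappa\in(0,1)$ and $\eta\ge0$ satisfy, with $\ell=J_\circ+\eta$,
\begin{align}
\delta\sqrt h&\le\theta,\tag{T1}\label{T1}\\
\delta\,b\,\eta&\le\kappa^4,\tag{T2}\label{T2}\\
\sigma^2\big[h+\ell(\beta h+b^2\eta)\big]&\le\kappa^4.\tag{T3}\label{T3}
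\end{align}
\end{assumption}

Condition \eqref{T1} places the spectrum inside the classical gain margin of the discrete-time regulator; see \cite{shaked}, and \cite{hengster} for related synchronizing regions. For $\eta\le\kappa^4/\beta$, inequality \eqref{eq:basic} shows that \eqref{T2} follows from \eqref{T1}, and that \eqref{T3} follows from $\sigma^2h(1+\beta J_\circ)\le\kappa^4/3$. This gives \eqref{eq:intro}.

In the analysis below, $A$ and $B$ stand for $A_\circ$ and $B_\circ$, so mode $i$ has the closed-loop matrix $A-BK/(1-t_i)$. A \emph{trajectory} is a square-summable pair $(\xi,w)$ with $\xi_{k+1}=A\xi_k+Bw_k$. Let $K$ be real, let $F=A-BK$ be Schur, and define
\[
P=Q+K^TK+F^TPF,\qquad H_K=I+B^TPB,\qquad E=K-B^TPF .
\]
Telescoping $\Tr(\xi_k^*P\xi_k)$ along a trajectory gives the standard cost difference identity (cf.\ \cite{fazel})
\begin{equation}\label{eq:diff}
\|\xi\|_Q^2+\|w\|^2=\Tr(\xi_0^*P\xi_0)+\|v\|_{H_K}^2-2\re\langle E\xi,v\rangle,\qquad v=w+K\xi .
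\end{equation}
At $K=K_\circ$ one has $E=0$, and the identity becomes
\begin{equation}\label{eq:square}
\|\xi\|_Q^2+\|w\|^2=\Tr(\xi_0^*P_\circ\xi_0)+\|w+K_\circ\xi\|_H^2 .
\end{equation}
The sequence $H^{1/2}(w+K_\circ\xi)$ is called the \emph{residual} of the trajectory.

Now let $K$ be a \emph{complex} gain with $F=A-BK$ Schur, and put $\Delta=K-K_\circ$. Its state, input, residual and excess cost are
\[
x=(F^k)_{k\ge0},\qquad u=-Kx,\qquad r=-H^{1/2}\Delta x,\qquad \cE=\cE(K)=\|r\|^2 .
\]
By \eqref{eq:square}, $\|x\|_Q^2+\|u\|^2=J_\circ+\cE$. Let $Gv$ be the solution of $\xi_{k+1}=F\xi_k+Bv_k$ with $\xi_0=0$, and set
\[
S=I-KG,\qquad \Phi=H^{1/2}(I-\Delta G),\qquad \psi=\|\Phi\| .
\]
If a signal $v$ is added to the feedback input, the state, input and residual become
\begin{equation}\label{eq:driven}
x+Gv,\qquad u+Sv,\qquad r+\Phi v .
\end{equation}
Applying \eqref{eq:square} to the trajectory $(Gv,Sv)$ gives
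\begin{equation}\label{eq:energy}
\|Gv\|\le\|\Phi v\|,\qquad \|Sv\|\le\|\Phi v\| .
\end{equation}
The state and input of $K_\circ$ are denoted by $x_\circ$ and $u_\circ$. Gains are measured in the norm $\|D\|_\circ=\|Dx_\circ\|_H$, which satisfies
\begin{equation}\label{eq:norms}
\|D\|_F^2\le\|D\|_\circ^2\le hJ_\circ\|D\|_F^2 .
\end{equation}
Finally, $x^t,u^t,r^t$ denote the state, input and residual of the gain $K/(1-t)$. For real $K$ and a stable mode with $t=t_i$, $|t|\le1$,
\begin{equation}\label{eq:modal}
J(K,\lambda_i)=J_\circ+\|r^t\|^2+\omega_t\|u^t\|^2,\qquad \omega_t=|1-t|^2-1,\qquad |\omega_t|\le3|t| .
\end{equation}

\subsection{Estimates for the disagreement modes}

The notation $X\lesssim Y$ means $X\le CY$, where $C$ denotes a constant that depends only on $\theta$ and may change between occurrences. In particular, $C$ does not depend on $\kappa$. The phrase ``for small $\kappa$'' means for all $\kappa$ below a positive number that depends only on $\theta$.

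The first lemma bounds an induced norm by a quadratic cost. It involves no stability margin, which is why no powers of $J_\circ$ accumulate later.

\begin{lemma}\label{lem:key}
Let $F$ be any complex Schur matrix, let $x=(F^k)_{k\ge0}$, and let $G$ be the zero-state response operator of $(F,B)$. For every matrix $Z$ and every square-summable $v$,
\[
\|ZGv\|^2\le2\|Zx\|^2\,\|Bv\|\,\|Gv\| .
\]
\end{lemma}

\begin{lemma}\label{lem:loop}
Let $K$ be a complex gain with $A-BK$ Schur.
\begin{itemize}
\item[(i)] $\sqrt h\le\psi\le2(\sqrt h+b\cE)$. If \eqref{T1} holds and $\delta b\cE\le(1-\theta)^2/8$, then $\delta\psi\le(1+\theta)/2$.
\item[(ii)] $\Phi\Delta x_\circ=-r$ and $\|\Delta\|_\circ\le2(1+\beta\cE)\sqrt{\cE}$.
\item[(iii)] If $t\in\mathbb C$ and $|t|\psi<1$, then $A-BK/(1-t)$ is Schur, and
\[
x^t=x+tGu^t,\qquad r^t=r+t\Phi u^t,\qquad \|u^t\|\le\frac{\sqrt{J_\circ+\cE}}{1-|t|\psi}.
\]
\end{itemize}
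\end{lemma}

\begin{lemma}\label{lem:h}
$h\le(n_x+1)(1+\|Q\|b^2)\big(2\max\{1,\|A\|\}\big)^{2n_x}$.
\end{lemma}

Lemmas \ref{lem:key}--\ref{lem:h} are proved in Appendix A. The next lemma converts a bound on the average cost into bounds on the reference loop, with no loss in $N$.

\begin{lemma}\label{lem:local}
Let Assumption \ref{as:2} hold with $\kappa$ small. Then $\Jc^*<\infty$. For every $K\in\cS_\eta$, the matrix $A-BK$ is Schur, and
\[
\cE\lesssim\eta+\sigma^2hJ_\circ\le\ell,\qquad
\delta\psi\le\frac{1+\theta}2,\qquad
\sigma^2\ell\,b\psi\lesssim\kappa^4,\qquad
\sigma^2\ell\,\beta\|H_K\|\lesssim\kappa^4 .
\]
\end{lemma}

The last lemma provides an ellipsoid of strong convexity whose radius does not shrink with $J_\circ$. Define
\[
\rho=\kappa/\sqrt\beta,\qquad \cB=\{K\in\mathbb R^{n_u\times n_x}:\|K-K_\circ\|_\circ\le\rho\}.
\]

\begin{lemma}\label{lem:convex}
Let Assumption \ref{as:2} hold with $\kappa$ small. Then every $K\in\cB$ stabilizes all modes, and for all real $D$,
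\[
\|D\|_\circ^2\le\nabla^2\Jc(K)[D,D]\le3\|D\|_\circ^2 .
\]
\end{lemma}

Lemmas \ref{lem:local} and \ref{lem:convex} are proved in Appendix B.

\subsection{The gradient dominance theorem}

\begin{theorem}\label{thm:main}
For every $\theta\in(0,1)$ there is $\kappa\in(0,1)$, depending only on $\theta$, with the following property. Under Assumptions \ref{as:1} and \ref{as:2}, the cost $\Jc$ has a unique minimizer $K^*$, this minimizer lies in $\cB$, and
\begin{equation}\label{eq:PL}
\Jc(K)-\Jc^*\le\Big(\frac12+\frac{64\beta\eta}{\kappa^2}\Big)\|\nabla\Jc(K)\|_F^2
\qquad\text{for all }K\in\cS_\eta .
\end{equation}
\end{theorem}

\textit{Proof:} In view of Lemma \ref{lem:convex}, the main task is to bound the gradient from below outside $\cB$. This division into an ellipsoid and its complement is modeled on the analysis of self-concordant functions \cite{nesterov}. Fix $K\in\cS_\eta\setminus\cB$. By Lemma \ref{lem:local}, it stabilizes the reference mode.

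Evaluate \eqref{eq:diff} and \eqref{eq:square} on the trajectory \eqref{eq:driven}. Comparing the terms of first and second order in $v$ gives
\begin{equation}\label{eq:two}
\re\langle r,\Phi v\rangle=-\re\langle Ex,v\rangle,\qquad
\|\Phi v\|^2=\|v\|_{H_K}^2-2\re\langle EGv,v\rangle .
\end{equation}
Since $P\succeq P_\circ$, one has $H_K\succeq H$ and $\|BH_K^{-1/2}\|\le\beta$. For $\Lambda\in\{I,H_K\}$, put
\[
\nu_\Lambda=\|\Lambda^{-1/2}Ex\|,\qquad \psi_\Lambda=\|\Phi\Lambda^{-1/2}\| .
\]
Lemma \ref{lem:key} and \eqref{eq:energy} yield
\begin{equation}\label{eq:EG}
\|\Lambda^{-1/2}EGv\|\le\nu_\Lambda\sqrt{2\|Bv\|\,\|\Phi v\|}.
\end{equation}
Inserting this into \eqref{eq:two} and taking the supremum over $\|v\|_\Lambda=1$ gives
\begin{equation}\label{eq:psiL}
\psi_\Lambda^2\le\|\Lambda^{-1/2}H_K\Lambda^{-1/2}\|+2\nu_\Lambda\sqrt{2\|B\Lambda^{-1/2}\|\,\psi_\Lambda}.
\end{equation}

\emph{(i) A lower bound on $\nu_\Lambda$.} Let $\nu=\nu_{H_K}$, $v=\Delta x_\circ$ and $a=\|v\|_{H_K}$. Then $a\ge\|\Delta\|_\circ>\rho$. Since $\Phi v=-r$, \eqref{eq:two} and \eqref{eq:EG} give
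\[
\cE\le\nu a,\qquad a^2\le\cE+2a\nu\big(2\beta a\sqrt{\cE}\big)^{1/2}.
\]
By Young's inequality,
\[
a\le\nu+2\sqrt{2\beta}\,\nu^{5/4}a^{3/4}\le\nu+\tfrac34a+16\beta^2\nu^5,
\]
so $a\le4\nu+64\beta^2\nu^5$. If $\nu\le\rho/8$, this would give $a\le5\nu<\rho$. Therefore
\begin{equation}\label{eq:nu}
\nu_I\ge\nu_{H_K}>\rho/8 .
\end{equation}

\emph{(ii) A directional derivative.} Let $Z=\Lambda^{-1}E$. For the reference mode, this is the natural gradient direction if $\Lambda=I$, and the policy iteration direction if $\Lambda=H_K$ \cite{fazel,hewer}. Fix a mode $t=t_i$. By Lemmas \ref{lem:loop} and \ref{lem:local},
\[
\|(I-tS)^{-1}\|\lesssim1,\qquad \|u^t\|\lesssim\sqrt\ell,\qquad \|r^t\|\le\|r\|+\|u^t\|\lesssim\sqrt\ell .
\]
Under the gain $K+sZ$, this mode follows the trajectory \eqref{eq:driven} with $v=tu^t(s)-sZx^t(s)$. Let a dot denote the derivative at $s=0$, and put $y=Zx^t$. Then $\dot v=t\dot u^t-y$, and hence
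\[
\dot u^t=-(I-tS)^{-1}Sy,\qquad \dot r^t=-\Phi y+t\Phi\dot u^t,\qquad \|\dot u^t\|\lesssim\|\Phi y\| .
\]
Differentiate \eqref{eq:modal}, and use $r^t=r+t\Phi u^t$, \eqref{eq:two} and $\psi\ge1$:
\begin{align*}
\tfrac12\dot J(K,\lambda_i)
&=\re\big[-\langle r,\Phi y\rangle-\langle t\Phi u^t,\Phi y\rangle+\langle r^t,t\Phi\dot u^t\rangle+\omega_t\langle u^t,\dot u^t\rangle\big]\\
&\ge\re\langle Ex,y\rangle-C|t|\psi\sqrt\ell\,\|\Phi y\| .
\end{align*}
Since $y=Zx+tZGu^t$, inequality \eqref{eq:EG} gives $\|y-Zx\|_\Lambda\lesssim\nu_\Lambda|t|\sqrt{\ell b\psi}$. Also $\langle Ex,Zx\rangle=\|Zx\|_\Lambda^2=\nu_\Lambda^2$. Thus
\[
\re\langle Ex,y\rangle\ge\nu_\Lambda^2\big(1-C|t|\sqrt{\ell b\psi}\big),\qquad
\|\Phi y\|\lesssim\psi_\Lambda\nu_\Lambda\big(1+|t|\sqrt{\ell b\psi}\big).
\]
The errors may be large for an individual mode, but they are at most quadratic in $|t|$. Averaging, with $\avg|t_i|\le\sigma$ and $\sigma\sqrt{\ell b\psi}\lesssim\kappa^2$, yields
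\begin{equation}\label{eq:dir}
\tfrac12\Tr\big(Z^T\nabla\Jc(K)\big)\ge(1-C\kappa^2)\nu_\Lambda^2-C\sigma\sqrt\ell\,\psi\,\psi_\Lambda\nu_\Lambda .
\end{equation}

\emph{(iii) The choice of $\Lambda$.} It is claimed that one of the two choices satisfies
\begin{equation}\label{eq:choice}
\sigma\sqrt\ell\,\psi\,\psi_\Lambda\lesssim\kappa\nu_\Lambda .
\end{equation}
If $\psi^2\ge2\|H_K\|$, take $\Lambda=I$, so that $\psi_\Lambda=\psi$. Then \eqref{eq:psiL} gives $\psi^2\le4\nu_I\sqrt{2b\psi}$, and \eqref{eq:choice} follows from $\sigma\sqrt{\ell b\psi}\lesssim\kappa^2$.

If $\psi^2<2\|H_K\|$, take $\Lambda=H_K$. Then \eqref{eq:psiL} gives $\psi_\Lambda^2\le1+2\nu_\Lambda\sqrt{2\beta\psi_\Lambda}$. Together with \eqref{eq:nu}, this implies
\[
\psi_\Lambda\le1+3\sqrt\beta\,\nu_\Lambda\le11\sqrt\beta\,\nu_\Lambda/\kappa .
\]
The last bound of Lemma \ref{lem:local} gives $\sigma\sqrt{\ell\beta}\,\psi\lesssim\kappa^2$, and \eqref{eq:choice} follows again.

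\emph{(iv) Conclusion.} For small $\kappa$, \eqref{eq:dir} and \eqref{eq:choice} give $\Tr(Z^T\nabla\Jc(K))\ge\nu_\Lambda^2$. Since $\Lambda\succeq I$ and $x_0=I$, one has $\|Z\|_F\le\nu_\Lambda$. Hence
\[
\|\nabla\Jc(K)\|_F\ge\nu_\Lambda>\rho/8\qquad\text{on }\cS_\eta\setminus\cB .
\]
The cost gap is at most $\eta$ on this set, so \eqref{eq:PL} holds there. A minimizer exists by compactness. It is stationary, so it lies in $\cB$. By Lemma \ref{lem:convex} and \eqref{eq:norms}, $\Jc$ is $1$-strongly convex on $\cB$ in the Frobenius norm. The minimizer is therefore unique, and $\Jc-\Jc^*\le\frac12\|\nabla\Jc\|_F^2$ on $\cB$. \hfill$\blacksquare$

\medskip
The proof, including those of the lemmas, uses only the properties $|\omega_t|\le3|t|$ and $1+\omega_t\ge(1-\theta)^2$ of $\omega_t$. Taking $\omega_t=0$ shows that the theorem also holds when the applied input $(\lambda_i/\lambda_\circ)Kx$ is penalized in place of $Kx$. Up to a rescaling of $R$, this is the cost measured by the rollouts in \cite{babazadeh}.

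The variance can be bounded without computing any eigenvalue.

\begin{corollary}\label{cor:degree}
Let $\bar d$ and $v_d$ be the mean and the variance of the in-degrees, and take $\lambda_\circ=\bar d$. Suppose that \eqref{T1} holds and that
\[
\frac{\bar d+v_d}{\bar d^{\,2}}\le\frac{\kappa^4}{24h(1+\beta J_\circ)} .
\]
Then the conclusions of Theorem \ref{thm:main} hold for $\eta\le\kappa^4/\beta$.
\end{corollary}

\textit{Proof:} One has $|t_i|=|1-t_i|\,|\lambda_i-\bar d|/\bar d\le2|\lambda_i-\bar d|/\bar d$. By Schur's inequality,
\[
\sum_i|\lambda_i-\bar d|^2\le\|\mathcal L-\bar dI\|_F^2=N(v_d+\bar d).
\]
Thus $\sigma^2\le8(\bar d+v_d)/\bar d^{\,2}$, and the remark after Assumption \ref{as:2} applies. \hfill$\blacksquare$

\medskip
For a given reference mode, the corollary covers every regular graph whose degree exceeds a multiple of $hJ_\circ$ and whose spectrum satisfies \eqref{T1}, whatever the number of agents.

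\begin{corollary}\label{cor:old}
There is an absolute constant $c_0>0$ with the following property, stated for the unscaled matrix $B$. Suppose that $0<\lambda_2\le\dots\le\lambda_N$, $M\ge1$, $\Jc^*<\infty$, and
\[
\sqrt\gamma\,\|B\|(\lambda_N-\lambda_2)M\Jc^*\le c_0 .
\]
Then $\Jc$ is gradient dominated on $\{\Jc\le M\Jc^*\}$, with a coefficient $O(M\Jc^*)$.
\end{corollary}

The proof is in Appendix C. A gain of cost $M\Jc^*$ satisfies $n_x\max_i\|P_K^i\|^2\ge M\Jc^*$. Hence the first inequality of \eqref{eq:old}, imposed on the sublevel set with $c\ge1/c_0$, implies the hypothesis of Corollary \ref{cor:old}. The second inequality of \eqref{eq:old} is not needed.

\section{Federated Learning under the Gain Margin Condition}

Condition \eqref{T2} is restrictive only on high sublevel sets, and an algorithm can avoid these. In the architecture of \cite{babazadeh}, each of $N-1$ clients is responsible for one nonzero eigenvalue, while the server has no mode of its own. In Algorithm \ref{alg}, the server is assigned the reference mode and performs the discount annealing alone. The federated phase runs at $\gamma=1$.

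\begin{algorithm}[h]
\caption{Federated Consensus from a Reference Mode}\label{alg}
\begin{algorithmic}[1]
\Require Reference value $\lambda_\circ$, tolerances $\kappa^4$ and $\varepsilon$, step size $\alpha$.
\State \textbf{Server:} Starting from $K=0$, apply discount annealing and policy gradient to the reference mode, to obtain $K_0$ with $J(K_0,\lambda_\circ)\le J_\circ+\kappa^4$.
\For{$j=0,1,2,\dots$}
\State \textbf{Server:} Send $K_j$ to the clients.
\State \textbf{Client $i$:} Return an estimate $g^i_j$ with $\|g_j^i-\nabla J(K_j,\lambda_i)\|_F^2\le\varepsilon$.
\State \textbf{Server:} Set $K_{j+1}=K_j-\alpha\avg g_j^i$.
\EndFor
\end{algorithmic}
\end{algorithm}

Step 1 is a single LQR problem. For a stabilizable pair, discount annealing returns a stabilizing gain after finitely many stages \cite{perdomo}, and policy gradient converges linearly to the optimal cost from any stabilizing gain \cite{fazel}. Both procedures have model-free versions. For real spectra, Step 4 is also an ordinary LQR gradient evaluation, for which the zeroth-order estimator of \cite{fazel} reaches any prescribed accuracy with high probability.

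\begin{theorem}\label{thm:alg}
Let $\gamma=1$ and $\theta\in(0,1)$, and let $\kappa$ be small. Suppose that
\[
\delta\sqrt h\le\theta,\qquad \sigma^2h(1+\beta J_\circ)\le\kappa^4,\qquad 0\le\varepsilon\le\kappa^4,\qquad 0<\alpha\le\frac1{3hJ_\circ}.
\]
Then every iterate $K_j$ of Algorithm \ref{alg} achieves consensus, and
\[
\Jc(K_j)-\Jc^*\le(1-\alpha)^jJ_\circ+\varepsilon/2 .
\]
\end{theorem}

\textit{Proof:} Assumption \ref{as:2} holds with $\eta=0$. By Lemma \ref{lem:local}, $\cE(K^*)\lesssim\sigma^2hJ_\circ\le\kappa^4\min\{J_\circ,1/\beta\}$. The same final bound holds for $\cE(K_0)\le\kappa^4$. Lemma \ref{lem:loop}(ii) then gives
\[
\|K^*-K_\circ\|_\circ^2+\|K_0-K_\circ\|_\circ^2\lesssim\kappa^2\min\{J_\circ,\rho^2\}.
\]
Write $\Gamma=\Jc-\Jc^*$. By Lemma \ref{lem:convex},
\[
\tfrac12\|K-K^*\|_\circ^2\le\Gamma(K)\le\tfrac32\|K-K^*\|_\circ^2\qquad\text{on }\cB .
\]
For small $\kappa$, it follows that $K_0\in\cB$, that $\Gamma(K_0)\le\min\{J_\circ,\rho^2/16\}$, and that $\Gamma\ge\rho^2/8$ on the boundary of $\cB$. Also $\varepsilon/2\le\rho^2/16$.

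Suppose that $K_j\in\cB$ and $\Gamma(K_j)\le\rho^2/16$, and let $g=\avg g_j^i$. By \eqref{eq:norms}, the Hessian has norm at most $1/\alpha$ on $\cB$. If $0\le s\le\alpha$ and the segment from $K_j$ to $K_j-sg$ lies in $\cB$, then
\[
\Gamma(K_j-sg)\le\Gamma(K_j)-\frac s2\|\nabla\Jc(K_j)\|_F^2+\frac s2\|g-\nabla\Jc(K_j)\|_F^2
\le(1-s)\Gamma(K_j)+\frac{s\varepsilon}2 .
\]
The right side is at most $\rho^2/16$, so the segment cannot reach the boundary of $\cB$. The inequality therefore holds at $s=\alpha$. Induction gives the stated rate, and all gains in $\cB$ achieve consensus. \hfill$\blacksquare$

\medskip
With the largest admissible step, accuracy $\varepsilon>0$ is reached in $\lceil3hJ_\circ\log(2J_\circ/\varepsilon)\rceil$ communication rounds, independently of $N$.

\section{Sharpness Examples}

Each condition of Assumption \ref{as:2} excludes a different obstruction. In this section, $\gamma=1$, $Q=I$, $R=1$, and $B$ is the unscaled input matrix. A local minimizer is called spurious if it is not a global minimizer.

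\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[(a)] For every $\theta>1$ there are networks with $\delta\sqrt h\le\theta$ and arbitrarily small $\sigma^2h(1+\beta J_\circ)$ for which no gain has finite cost.
\item[(b)] There is a sequence of networks and levels $\eta$ along which the left sides of \eqref{T1} and \eqref{T3} tend to zero, $\delta b\eta$ is bounded, and $\cS_\eta$ contains a spurious local minimizer.
\item[(c)] There is an absolute constant $c_1>0$ with the following property. Take any graph with a spanning tree whose nonzero eigenvalues are real and not all equal, and let $\lambda_\circ$ be their harmonic mean. Let $h\ge10$ satisfy $\delta\sqrt h\le c_1$, and let $\eta>0$. Then some agent with three states, one input and this value of $h$ satisfies $\sigma^2hJ_\circ\le22$ and has a spurious local minimizer in $\cS_\eta$.
\end{itemize}
\end{theorem}

The three parts are proved in Examples 1--3.

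\medskip
\textbf{Example 1: The gain margin constant is exact.} This is an instance of the known consensusability obstruction \cite{you}. Start from an undirected triangle and add nodes that listen only to earlier nodes. Give one added node in-degree $2$, another in-degree $6$, and all others in-degree $3$. The Laplacian is block triangular, with nonzero eigenvalues $2,6,3,\dots,3$. For $\lambda_\circ=3$, one has $\delta=1/2$ and $\sigma^2=1/(2N-2)$.

Take the scalar agent $A=2$, $\lambda_\circ B=b$. The eigenvalue $2$ requires $bK>3/2$, and the eigenvalue $6$ requires $bK<3/2$. Thus no gain has finite cost. The Riccati equation reads $(h-1)(h-4)=b^2h$ with $h>1$, so $\delta\sqrt h\to1$ as $b\to0$. Choosing $b$ small and then $N$ large proves (a).

\medskip
\textbf{Example 2: One missing edge disconnects the consensus gains.} Take the complete graph with one edge removed. Its nonzero eigenvalues are $N-2$, once, and $N$. Put $\lambda_\circ=N$ and $\epsilon=2/N$, so that $\delta=O(N^{-1})$ and $\sigma^2=O(N^{-3})$. Let $M_1$ and $M_2$ be the companion matrices of the Hurwitz polynomials
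\[
p_1(\zeta)=(\zeta+1)^8,\qquad p_2(\zeta)=(\zeta^2+\zeta+30)^4,
\]
with the coefficients in the last row. Then $M_2-M_1=e_8\widehat K$ for a fixed row vector $\widehat K$, where $e_8$ is the last unit vector. Define
\[
A=I+\epsilon M_1+e_8\widehat K,\qquad \lambda_\circ B=e_8 .
\]
The closed-loop matrices of $\widehat K$ are $I+\epsilon M_1$ and $I+\epsilon M_2$. Hence $\eta:=\Jc(\widehat K)$ and $J_\circ$ are $O(N)$. Also $b=1$, and $h=O(1)$ by Lemma \ref{lem:h}. The left sides of \eqref{T1} and \eqref{T3} are therefore $O(1/N)$, while $\delta b\eta=O(1)$. For large $N$, Theorem \ref{thm:main} applies at level zero. It places the unique minimizer in the same connected component of the stabilizing set as $K_\circ$.

It remains to show that $\widehat K$ lies in another component. A logarithmic invariant is used, of the kind familiar from interpolation in simultaneous stabilization \cite{blondel}. The polynomial $\chi_s(z)=\det(zI-A+se_8K)$ is affine in $s$. Evaluating it at $K=\widehat K$ gives
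\[
\epsilon\chi_0(1+\epsilon\zeta)=\epsilon^8\big[p_2(\zeta)-(1-\epsilon)p_1(\zeta)\big].
\]
At $\zeta_0=1+4\mathrm i$, the function $q(\zeta)=(\zeta^2+\zeta+30)/(\zeta+1)^2$ equals $-\mathrm i$, so $p_2(\zeta_0)=p_1(\zeta_0)$. By Hurwitz's theorem on zeros, $A$ has an eigenvalue $z_\epsilon=1+\epsilon\zeta_\epsilon$ with $\zeta_\epsilon\to\zeta_0$. In particular, $|z_\epsilon|>1$, and $\chi_s(z_\epsilon)=s\chi_1(z_\epsilon)$ for every $K$.

If $K$ stabilizes both modes, then $\chi_{1-\epsilon}/\chi_1$ has a unique holomorphic logarithm on $\{|z|>1\}\cup\{\infty\}$ that vanishes at infinity. Let $\iota(K)$ be its imaginary part at $z_\epsilon$. The ratio equals $1-\epsilon>0$ there, so $\iota(K)\in2\pi\mathbb Z$. Being continuous in $K$, $\iota$ is constant on components.

By Lemma \ref{lem:loop}(iii), the gain $K_\circ$ is stabilizing for all $s\in[1-\epsilon,1]$. Since $\chi_s(z_\epsilon)/\chi_1(z_\epsilon)=s>0$, continuity in $s$ gives $\iota(K_\circ)=0$. For $\widehat K$, the ratio is $q^4$ with $\zeta=(z-1)/\epsilon$, and $q$ also has a logarithm on this domain that vanishes at infinity. Hence $\iota(\widehat K)$ is four times an argument of $q(\zeta_\epsilon)$. As $q(\zeta_\epsilon)\to-\mathrm i$, it is nonzero for large $N$.

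By compactness of the sublevel sets, $\Jc$ attains a minimum on the component of $\widehat K$. This point is a spurious local minimizer in $\cS_\eta$, which proves (b).

\medskip
\textbf{Example 3: The variance bound is sharp on each graph.} Here $\avg t_i=0$. Put
\[
b=\sqrt{h-1}\ge3,\qquad m=\frac bh\le0.3,\qquad a=\frac2h\le0.2,\qquad
\epsilon=\frac{\sigma^2(b-m)^2}4,\qquad z=\sqrt{1-\epsilon}\,e^{\mathrm i\phi},
\]
where $\phi$ is close to $\pi/2$ and is chosen below. The agent has the state $(y,w)\in\mathbb R\times\mathbb C\cong\mathbb R^3$, and its reference mode is
\[
y_{k+1}=b(u_k+\re w_k),\qquad w_{k+1}=zw_k .
\]
Thus $w$ is a slowly decaying disturbance, which a common gain cannot cancel equally well in all modes. The optimal cost from the state $(1,0)$ is $1$, so $H=1+b^2=h$, as required.

Write a gain as $K(y,w)=(py+\re(gw))/b$, with $p\in\mathbb R$ and $g\in\mathbb C$. For the mode $t=t_i$, let
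\[
s=\frac1{1-t},\quad f=-sp,\quad Y=\frac{b-sg}{z-f},\quad \alpha_s=1+\frac1{s^2b^2},\quad m_s=\frac b{1+s^2b^2}.
\]
The cost is finite exactly when $|f|<1$. The initial state $(1,0)$ contributes $1+\alpha_sf^2/(1-f^2)$. The initial states $(0,1)$ and $(0,\mathrm i)$ together contribute
\[
\frac2\epsilon+\sum_{k\ge0}\Big(|y_{k+1}|^2+\frac{|y_{k+1}-bz^k|^2}{s^2b^2}\Big),\qquad y_k=Y(z^k-f^k).
\]
Completing the square in $y_{k+1}$ and summing the geometric series gives
\begin{align}
J(K,\lambda_i)={}&1+\frac1\epsilon\Big(2+\frac{b^2}{1+s^2b^2}\Big)+\alpha_sU_s,\label{eq:ex}\\
U_s={}&\frac{(1+|Y|^2)f^2}{1-f^2}+\frac{|Yz-m_s|^2}{\epsilon}-2\re\frac{(Yz-m_s)\overline Yf}{1-zf}\ \ge\ \frac{f^2}{1-f^2}.\nonumber
\end{align}
At $s=1$, the choice $p=0$, $g=b-m$ gives $U_1=0$. Hence $J_\circ\le4/\epsilon$, and
\[
\sigma^2hJ_\circ\le\frac{16h}{(b-m)^2}=16\Big(\frac h{b^2}\Big)^3\le22 .
\]

By \eqref{eq:ex}, $\Jc$ equals a constant plus $\alpha_1V$, where $V(p,g)=\avg(\alpha_sU_s/\alpha_1)$. Let $|p|\le0.95$, and substitute
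\[
g=b-m\frac{z+p}z+\sqrt\epsilon\,\xi,\qquad \xi\in\mathbb C .
\]
All constants in the following $O$-terms are absolute. At $\xi=0$, the function $Yz-m_s$ of $t$ vanishes at $t=0$. Its derivative there is $-(b-m)[z/(z+p)-a]$, and its second derivative is $O(b)$ for $|t|\le\delta$. Therefore
\[
\frac{Yz-m_s}{\sqrt\epsilon}=-\frac{2t}\sigma\Big[\frac z{z+p}-a+O(\delta)\Big]-\xi\Big[\frac z{z+p}+O(\delta)\Big].
\]
In particular, $Yz-m_s=O(b\delta)(1+|\xi|)$. Using $\avg t_i=0$ and $\avg t_i^2=\sigma^2$ gives
\[
V=\Psi(p)+\frac{|\xi|^2}{|e^{\mathrm i\phi}+p|^2}+O(b\delta)(1+|\xi|^2),
\]
where
\[
\Psi(p)=\frac{(1+m^2)p^2}{1-p^2}+4\Big|\frac{e^{\mathrm i\phi}}{e^{\mathrm i\phi}+p}-a\Big|^2
=\frac{(1+m^2)p^2}{1-p^2}+4\Big[a^2-a+\frac{1-a+ap^2}{1+2p\cos\phi+p^2}\Big].
\]
Since $b\delta\le c_1$, it follows for small $c_1$ that $\min_gV=\Psi(p)+O(c_1)$. This is the minimum of a strictly convex quadratic function of $g$, so it is continuous in $(p,\phi)$. For $|p|\ge0.95$, one has $V>5$, whereas $\Psi(0)\le4$.

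At $\phi=\pi/2$,
\[
\Psi(\pm\tfrac12)-\Psi(0)=\frac{1+m^2}3-\frac{4(1-2a)}5<-0.1 .
\]
Fix an absolute $\phi_0\in(0,1)$ such that these two differences stay below $-0.05$ for $|\phi-\pi/2|\le\phi_0$. Let $V_\pm(\phi)$ be the minimum of $V$ over $\pm p\ge0$. For small $c_1$, both minima are attained with $0<|p|<0.95$. They are therefore local minima of $V$, and they depend continuously on $\phi$.

If $\cos\phi>0$, then $\Psi(p)<\Psi(-p)$ for all $p\in(0,1)$. At $\phi=\pi/2-\phi_0$, the minimum of $\Psi$ on $[0,0.95]$ is thus strictly smaller than its minimum on $[-0.95,0]$. By compactness, the margin is uniform in $(a,m)\in[0,0.2]\times[0,0.3]$. For small $c_1$, this gives $V_+<V_-$ at $\pi/2-\phi_0$, and likewise $V_+>V_-$ at $\pi/2+\phi_0$. By the intermediate value theorem, some $\phi$ satisfies $0<\alpha_1(V_--V_+)\le\eta$. The minimizer with $p<0$ is then spurious and lies in $\cS_\eta$. This proves (c). \hfill$\blacksquare$

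\section{Conclusion}

Near its optimum, the consensus cost is governed by two separate features of the Laplacian spectrum. The extreme eigenvalues must respect the gain margin of the agents, and the variance must be small compared with $1/(hJ_\circ)$. These two conditions give a unique optimal gain, gradient dominance, and linear convergence of a federated algorithm started at zero. In the worst case over agents, the first is exact and the second is optimal up to a constant factor. On high sublevel sets the spread must also be inversely proportional to the height, since a single outlying eigenvalue can disconnect the stabilizing gains. The constant $\kappa(\theta)$ has not been optimized. Whether \eqref{T3} is also optimal for large $\eta$ or small $\beta$ is not settled here.

\section*{Appendix A: Proofs of Lemmas \ref{lem:key}--\ref{lem:h}}

\textit{Proof of Lemma \ref{lem:key}:} Let $Y=\sum_k(F^k)^*Z^*ZF^k$. Then $Z^*Z=Y-F^*YF$ and $\|Y\|\le\Tr Y=\|Zx\|^2$. For $\xi=Gv$, one has $F\xi_k=\xi_{k+1}-Bv_k$. Since $Y\succeq0$,
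\[
\|Z\xi_k\|_F^2\le\Tr(\xi_k^*Y\xi_k)-\Tr(\xi_{k+1}^*Y\xi_{k+1})+2\|Y\|\,\|\xi_{k+1}\|_F\|Bv_k\|_F .
\]
Sum over $k$, use $\xi_0=0$, and apply the Cauchy--Schwarz inequality. \hfill$\blacksquare$

\medskip
\textit{Proof of Lemma \ref{lem:loop}:} Lemma \ref{lem:key} with $Z=H^{1/2}\Delta$, together with \eqref{eq:energy}, gives
\begin{equation}\label{eq:Phi}
\|\Phi v-H^{1/2}v\|^2\le2\cE\,\|Bv\|\,\|\Phi v\| .
\end{equation}

(i) The first term of $\Phi v$ is $H^{1/2}v_0$, so $\psi\ge\sqrt h$. By \eqref{eq:Phi},
\[
\psi\le\sqrt h+\sqrt{2b\cE\psi}\le\sqrt h+b\cE+\psi/2 ,
\]
which gives the upper bound. Under the additional hypotheses, the first of these inequalities gives $\delta\psi\le\theta+\frac{1-\theta}2\sqrt{\delta\psi}$. This forces $\delta\psi\le1$, and then $\delta\psi\le(1+\theta)/2$.

(ii) The optimal trajectory has zero residual, and it is of the form \eqref{eq:driven} with $v=u_\circ+Kx_\circ=\Delta x_\circ$. Thus $\Phi v=-r$. Since $\|Bv\|\le\beta\|\Delta\|_\circ$, inequality \eqref{eq:Phi} gives
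\[
\|\Delta\|_\circ\le\sqrt{\cE}+\big(2\beta\cE^{3/2}\|\Delta\|_\circ\big)^{1/2}\le\sqrt{\cE}+\beta\cE^{3/2}+\tfrac12\|\Delta\|_\circ .
\]

(iii) By \eqref{eq:energy}, $\|tS\|\le|t|\psi<1$. Put $w=(I-tS)^{-1}u$ and $\xi=x+tGw$. This is the trajectory \eqref{eq:driven} with $v=tw$, so $w=-K\xi+tw$. Hence $\xi$ is the sequence of powers of $A-BK/(1-t)$. It is square-summable, so this matrix is Schur and $w=u^t$. The formulas follow from \eqref{eq:driven} and $\|u\|^2\le J_\circ+\cE$. \hfill$\blacksquare$

\medskip
\textit{Proof of Lemma \ref{lem:h}:} Write $\det(zI-A)=\sum_{j=0}^{n_x}a_jz^{n_x-j}$, so that $a_0=1$ and $|a_j|\le\binom{n_x}j\|A\|^j$. For a real unit vector $v$, start from $\xi_0=0$ and apply $w_k=a_kv$ for $k\le n_x$, and zero afterwards. Then $\xi_{k+1}=\sum_{j\le k}a_jA^{k-j}Bv$ for $k\le n_x$, and $\xi_{n_x+1}=0$ by the Cayley--Hamilton theorem. With $L=(2\max\{1,\|A\|\})^{n_x}$, one has $\|w_k\|\le L$ and $\|\xi_{k+1}\|\le Lb$. By \eqref{eq:square}, the cost of this trajectory is at least $v^THv$. \hfill$\blacksquare$

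\section*{Appendix B: Proofs of Lemmas \ref{lem:local} and \ref{lem:convex}}

For a stable mode $t=t_i$, put $w^t=u^t-u_\circ$. The difference of the two trajectories starts at zero and has residual $r^t$, so \eqref{eq:square} gives $\|w^t\|\le\|r^t\|$. By \eqref{eq:modal}, $J(K,\lambda_i)$ differs by a constant independent of $K$ from
\begin{equation}\label{eq:W}
W_t(K)=\|r^t\|^2+\omega_t\|w^t\|^2+2\omega_t\re\langle u_\circ,w^t\rangle .
\end{equation}
Since $1+\omega_t\ge(1-\theta)^2$, $|\omega_t|\le3|t|$ and $\|u_\circ\|^2\le J_\circ$,
\begin{equation}\label{eq:Wb}
\frac{(1-\theta)^2}2\|r^t\|^2-C|t|^2J_\circ\le W_t(K)\le C\big(\|r^t\|^2+|t|^2J_\circ\big).
\end{equation}

\textit{Proof of Lemma \ref{lem:local}:} Put $\eta_1=\eta+\sigma^2hJ_\circ$. By \eqref{T3} and $b\le\beta\sqrt h$,
\begin{equation}\label{eq:eta1}
\eta_1\le\ell,\qquad b\eta_1\le b\eta+\kappa^4\sqrt h .
\end{equation}
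At $K_\circ$, one has $r=0$ and $\psi=\sqrt h$. By Lemma \ref{lem:loop}(iii), this gain stabilizes all modes, with $\|r^t\|^2\lesssim|t|^2hJ_\circ$. Thus $\Jc^*<\infty$ and $\avg W_{t_i}(K_\circ)\lesssim\sigma^2hJ_\circ$.

Let $K\in\cS_\eta$. Then $\Jc(K)\le\Jc(K_\circ)+\eta$, so \eqref{eq:Wb} gives $\avg\|r^{t_i}\|^2\lesssim\eta_1$. By Markov's inequality, some index $i$ satisfies both $|t_i|^2\le3\sigma^2$ and $\|r^{t_i}\|^2\lesssim\eta_1$. The complex gain $K'=K/(1-t_i)$ stabilizes the reference mode and has $\cE(K')\lesssim\eta_1$. By Lemma \ref{lem:loop}(i) and \eqref{eq:eta1}, its value of $\psi$ satisfies $\psi'\lesssim\sqrt h+b\eta$.

Now $K=K'/(1-t')$ with $t'=-t_i/(1-t_i)$. Here $|t'|\lesssim\sigma$, so $|t'|\psi'\lesssim\kappa^2$ by \eqref{T2} and \eqref{T3}. For small $\kappa$, Lemma \ref{lem:loop}(iii) applied to $K'$ shows that $A-BK$ is Schur and that
\[
\cE(K)\lesssim\eta_1+\sigma^2(h+b^2\eta^2)\ell\lesssim\eta_1 .
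\]
The last step uses $\sigma^2h\ell\le\eta_1$ and $\sigma^2\ell b^2\eta\le1$.

By \eqref{eq:eta1}, \eqref{T1} and \eqref{T2}, $\delta b\cE\lesssim\kappa^4$. Lemma \ref{lem:loop}(i) therefore gives $\delta\psi\le(1+\theta)/2$ and
\[
b\psi\lesssim b\sqrt h+b^2\eta\le\beta h+b^2\eta .
\]
Finally, $P-P_\circ\succeq0$ has trace $\cE$, so $\beta\|H_K\|\le\beta h+b^2\cE\lesssim\beta h+b^2\eta$. The last two claims now follow from \eqref{T3}. \hfill$\blacksquare$

\medskip
\textit{Proof of Lemma \ref{lem:convex}:} Let $K$ be complex with $\|\Delta\|_\circ\le2\rho$. Let $G_\circ$ be the operator $G$ of $K_\circ$, and put $T=H^{1/2}\Delta G_\circ H^{-1/2}$. By \eqref{eq:energy}, $\|G_\circ H^{-1/2}\|\le1$. Lemma \ref{lem:key} then gives
\[
\|T\|\le\sqrt{2\beta}\,\|\Delta\|_\circ\le3\kappa\le\tfrac12 .
\]
Define $r=-(I+T)^{-1}H^{1/2}\Delta x_\circ$ and $x=x_\circ+G_\circ H^{-1/2}r$. Then $r=-H^{1/2}\Delta x$, so $x$ is the sequence of powers of $A-BK$. This matrix is therefore Schur, $r$ is the residual of $K$, and
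\[
\|r\|\le4\rho,\qquad \|r+H^{1/2}\Delta x_\circ\|=\|Tr\|\le12\kappa\rho .
\]
In particular, $b\cE\le16\kappa^2\sqrt h$. By Lemma \ref{lem:loop}, $\psi\lesssim\sqrt h$, $\delta\psi\le(1+\theta)/2$, and all modes are stable. With $\tau_i=|t_i|\sqrt{h(J_\circ+\rho^2)}$, the same lemma gives
\begin{equation}\label{eq:close}
\|r^{t_i}+H^{1/2}\Delta x_\circ\|\lesssim\kappa\rho+\tau_i,\qquad \|w^{t_i}\|\le\|r^{t_i}\|\lesssim\rho+\tau_i .
\end{equation}
By \eqref{T3},
\begin{equation}\label{eq:tau}
\avg\tau_i^2=\rho^2\sigma^2h\big(1+\beta J_\circ/\kappa^2\big)\le\kappa^2\rho^2 .
\end{equation}

The sequences $r^t$ and $w^t$ depend holomorphically on $K$ near this complex ball, because the powers of a Schur matrix decay geometrically and locally uniformly. The ball is invariant under entrywise conjugation. Hence \eqref{eq:W} extends from real gains to the holomorphic function
\[
\widetilde W_t(K)=\langle r^t(\overline K),r^t(K)\rangle+\omega_t\big[\langle w^t(\overline K),w^t(K)\rangle+\langle u_\circ,w^t(K)\rangle+\langle w^t(\overline K),u_\circ\rangle\big].
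\]
Similarly, $\|\Delta\|_\circ^2$ extends to $\Omega(K)=\langle\overline\Delta x_\circ,H\Delta x_\circ\rangle$. By \eqref{eq:close},
\[
|\widetilde W_{t_i}-\Omega|\lesssim(\kappa\rho+\tau_i)(\rho+\tau_i)+|t_i|(\rho+\tau_i)^2+|t_i|\sqrt{J_\circ}\,(\rho+\tau_i)
\lesssim\kappa\rho^2+\rho\tau_i+\tau_i^2 .
\]
By \eqref{eq:tau}, $|\avg\widetilde W_{t_i}-\Omega|\lesssim\kappa\rho^2$ on the complex ball. For $K\in\cB$ and real $D\ne0$, apply Cauchy's estimate on the disc $\{K+zD:|z|\le\rho/\|D\|_\circ\}$. It gives
\[
\big|\nabla^2\Jc(K)[D,D]-2\|D\|_\circ^2\big|\lesssim\kappa\|D\|_\circ^2 ,
\]
and the lemma follows for small $\kappa$. \hfill$\blacksquare$

\section*{Appendix C: Proof of Corollary \ref{cor:old}}

\textit{Proof:} Take $\lambda_\circ=\lambda_N$, $L=M\Jc^*$, $\eta=L-\Jc^*$ and $\chi=bL$, and again write $A,B$ for $A_\circ,B_\circ$. Since $J(\lambda_iK/\lambda_N,\lambda_N)\le J(K,\lambda_i)$, one has $J_\circ\le\Jc^*$ and $\ell\le L$. The hypothesis reads $(1-\lambda_2/\lambda_N)\chi\le c_0$. Let $\chi_0$ be a small absolute constant, fixed in the second case below.

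\emph{Case $\chi\ge\chi_0$.} If $c_0\le\chi_0/2$, then $\sigma\le\delta\le2c_0/\chi$. By \eqref{eq:basic},
\[
h\le1+\chi^2,\qquad b\eta\le\chi,\qquad \ell(\beta h+b^2\eta)\le\chi+2\chi^2 .
\]
For small $c_0$, Assumption \ref{as:2} holds with $\theta=1/2$, and Theorem \ref{thm:main} applies.

\emph{Case $\chi<\chi_0$.} Let $Z$ be the matrix obtained by stacking $Q^{1/2}$ on top of $K$. Since $\|Gv\|\le\|ZGv\|$, Lemma \ref{lem:key} gives, for any Schur $F$,
\begin{equation}\label{eq:weak}
\|ZG\|\le2b\|Zx\|^2 .
\end{equation}
If $\Jc(K)\le L$, some mode $F=A-sBK$, with $s=\lambda_i/\lambda_N\le1$, has $\|Zx\|^2\le L$. For this mode, $\|ZG\|\le2\chi\le1/2$. The open-loop sequence $\hat x=(A^k)_{k\ge0}$ equals $x+sG(I-sKG)^{-1}Kx$. Thus $A$ is Schur and $\|Z\hat x\|\le2\sqrt L$. In particular, $\|\hat x\|_Q\le2\sqrt L$, and the sublevel set lies in the ellipsoid $\{\|K\hat x\|\le2\sqrt L\}$.

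Now let $K$ be complex with $\|K\hat x\|\le4\sqrt L$, and let $\widehat G$ be the response operator of $(A,B)$. By \eqref{eq:weak}, $\|Z\widehat G\|\le40\chi$. The state of each mode is $\hat x-s\widehat G(I+sK\widehat G)^{-1}K\hat x$, and its image under $Z$ is within $O(\chi\sqrt L)$ of $Z\hat x$. The holomorphic extensions of $\Jc$ and of $\|\hat x\|_Q^2+\|K\hat x\|^2$ therefore differ by $O(\chi L)$. For small $\chi_0$, Cauchy's estimate as in Appendix B gives $\nabla^2\Jc[D,D]\ge\|D\hat x\|^2\ge\|D\|_F^2$ on the real ellipsoid above. Gradient dominance follows with the coefficient $1/2$. \hfill$\blacksquare$

\end{document}
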